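# On the exact order of convergence of one-point exchange algorithms

Claude

*Autonomous unpublished manuscript*

Exchange algorithms calculate a minimax approximation with $n$ parameters by adjusting a reference of $n+1$ points. Curtis and Powell showed that maximizing the levelled error over one point at a time gives quadratic convergence. We determine how far this rate can be improved near the solution of a regular analytic problem, whose error has exactly $n+1$ non-degenerate extremal points, $m\ge2$ of them interior. The lower bounds assume that certain coupling coefficients are non-zero. For polynomials of degree at least two, this holds for almost every position of the extremal points.

From almost every nearby start, cyclic maximization has order exactly $2^{1/(m-1)}$ per step, which is more than quadratic per sweep. For almost every choice of the start and of the curvatures at the extremal points, no ordering of one-point exchanges has higher order, and we find the rate of every ordering. If discarded reference points are remembered, the order rises to the root $\rho>1$ of $\rho^m=2\rho+1$. In the worst case this is optimal among all deterministic algorithms that locate one point per step by a condition on the function and its first derivative there.

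## 1. Introduction

Curtis and Powell (1966) proved that the matrix of second derivatives of the levelled error is diagonal at the optimal reference. They deduced that it suffices for quadratic convergence to vary the points singly. We ask how fast this procedure really is, whether a cleverer choice of points can accelerate it, and what limits any other use of the same kind of step.

Sections 2 to 4 describe the problems, the algorithms and the assumptions, and Section 5 contains three lemmas. The questions are answered in Section 6, and the answers are compared with earlier work in Section 7.

## 2. Notation

A function $f(x)$ is approximated on $S=[0,1]$ by $\phi(x,\lambda)$, where $\lambda=(\lambda_1,\dots,\lambda_n)$ may enter non-linearly. We write $e(x,\lambda)=f(x)-\phi(x,\lambda)$, and a prime denotes $\partial/\partial x$. The best parameters are $\lambda^*$ and their maximum error is $h^*>0$. Vectors carry the maximum norm, and $C,c$ are positive constants that may change from line to line.

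The problem is always assumed to be *regular*, which means the following.

- (i) $f$ is real analytic near $S$, and $\phi$ is real analytic near $S\times\{\lambda^*\}$.
- (ii) $|e(x,\lambda^*)|=h^*$ at exactly $n+1$ points $x_1^*,\dots,x_{n+1}^*$, where the error has signs $s_i$. The interior ones are $x_1^*,\dots,x_m^*$, numbered in any order, and $m\ge2$.
- (iii) $\kappa_j=e''(x_j^*,\lambda^*)\ne0$ for $j\le m$, and $e'(x_i^*,\lambda^*)\ne0$ for $i>m$.
- (iv) The matrix with elements $D_{i0}=s_i$ and $D_{il}=\partial\phi(x_i^*,\lambda^*)/\partial\lambda_l$, $1\le l\le n$, has an inverse $E$, and the numbers $\sigma_i=E_{0i}$ satisfy $s_i\sigma_i>0$.

Extremal points at the ends of $S$ are held fixed, so a *reference* is a vector $x=(x_1,\dots,x_m)$ near $x^*$. Its levelled error $\eta$ and its parameters $\mu$ are the solution near $(h^*,\lambda^*)$ of

$$e(x_i,\mu)=s_i\eta,\qquad i=1,\dots,n+1. \tag{1}$$

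The triple $(h^*,\lambda^*,x^*)$ solves

$$e(x_i,\lambda)=s_ih\quad(i\le n+1),\qquad e'(x_j,\lambda)=0\quad(j\le m). \tag{2}$$

At this solution the Jacobian of (2) is block triangular, with diagonal blocks $-D$ and $\operatorname{diag}(\kappa_j)$. Hence a small $C^2$ change in $f$ leaves a unique nearby solution, which we denote by $h^*(f),\lambda^*(f),x^*(f)$. Conditions (ii)–(iv) persist, so it gives a locally best approximation, and the best one if $\phi$ is linear in $\lambda$.

Errors $\varepsilon_t\to0$ have *order* $\xi$ per step if $\{\log(1/\varepsilon_t)\}^{1/t}\to\xi$. They have order at most $\xi$ if the upper limit is at most $\xi$. A *sweep* consists of $m$ steps. The letter $\rho$ is reserved for the root greater than one of

$$\rho^m=2\rho+1. \tag{3}$$

## 3. The algorithms

Two kinds of exchange are in use.

A *maximizing step* at $j$ moves $x_j$ to the nearby maximum of $\eta$, the other points being fixed. This is the step of Curtis and Powell. By their Theorems 1 and 3 it is characterized by $e'(x_j,\mu)=0$, where $\mu$ belongs to the new reference. For this step we put $J=\{j\}$ and $K=\{1,\dots,m\}\setminus\{j\}$.

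An *extremum step* on a non-empty set $J$ moves each $x_j$, $j\in J$, to the nearby zero of $e'(\cdot,\mu)$, where $\mu$ belongs to the old reference. Here we put $K=\{1,\dots,m\}$. Near the solution the one-point and multiple exchange algorithms of Remez take steps of this kind, with $|J|=1$ and $|J|=m$ respectively.

A *schedule* is any sequence of steps of these two kinds, and $x(t)$ is the reference after $t$ steps. To a schedule we attach integers $d_1,\dots,d_m$, initially equal to one, which each step changes by the rule

$$d_j\ \leftarrow\ 2\min_{k\in K}d_k,\qquad j\in J. \tag{4}$$

The least of them after $t$ steps is called $d(t)$.

We also consider a much wider class of algorithms. Let $f_0$ give a regular problem, let $R>0$ be small, and put

$$\mathcal F=\{f_0+g:\ \|g\|<R\}, \tag{5}$$

where $g$ is real on $S$ and holomorphic in $|x|<2$, and $\|g\|$ is the supremum of $|g|$ on that disc.

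A *search* on a subset of $\mathcal F$ assigns to each of its members a point $z(f)\in S$. The only requirement is that, for members $f$ and $\tilde f$,

$$z(\tilde f)=z(f)\quad\text{whenever }\tilde f-f\text{ and its derivative vanish at }z(f). \tag{6}$$

The search reports $z$, $f(z)$ and $f'(z)$. Evaluation at a prescribed point is a search. So is the solution of any condition on $(z,f(z),f'(z))$ that determines $z$ uniquely. In particular, maximizing steps and one-point extremum steps are searches.

A *one-point algorithm* knows $f_0$, $\phi$, $f(0)$ and $f(1)$. At each step it uses all the earlier reports to choose, deterministically, a search on the functions consistent with them. After $t$ searches it offers an estimate $\lambda(t)$. Its storage and its other calculations are unrestricted.

## 4. Assumptions needed for the lower bounds

The influence of the $k$th reference point on the $j$th is measured by the *coupling coefficient*

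$$b_{jk}=\sum_{l=1}^n\frac{\partial\phi'}{\partial\lambda_l}(x_j^*,\lambda^*)\,E_{lk},\qquad j,k\le m. \tag{7}$$

Each lower bound requires specified $b_{jk}$ to be non-zero. Some such assumption is necessary: in approximation by constants all the $b_{jk}$ vanish, and one sweep gives the exact solution.

*For polynomials of degree $n-1\ge2$, all the $b_{jk}$ are non-zero unless $x^*$ lies in a proper algebraic subset.* To see this, omit the asterisks and put $w_i=\prod_{l\ne i}(x_i-x_l)^{-1}$. The signs alternate along $S$, and $\sigma_k=w_k/\sum_i s_iw_i$. The number $b_{jk}$ is the slope at $x_j$ of the polynomial taking the values $\delta_{ik}-s_i\sigma_k$ at the $x_i$. Lagrange's formula therefore gives

$$b_{jk}=\frac{w_k}{w_j}\Big(\frac1{x_j-x_k}-M_j\Big)\quad(k\ne j),\qquad b_{jj}=\sum_{i\ne j}\frac1{x_j-x_i}-M_j, \tag{8}$$

where

$$M_j=\sum_{s_i\ne s_j}\frac{w_i}{x_j-x_i}\Big/\sum_{s_i\ne s_j}w_i .$$

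Regard these as rational functions of all $n+1$ points, with the signs fixed. Each sign occurs at least twice. If $s_k\ne s_j$, then $b_{jk}\not\equiv0$, because $M_j$ is symmetric in the points of sign $-s_j$.

If $i\ne j$ and $s_i=s_j$, then $M_j$ has no pole along $x_i=x_j$. Indeed both its sums are generically finite there, and the denominator is not identically zero there, being unbounded as a point of the opposite sign approaches $x_j$. It follows from (8) that $b_{ji}\not\equiv0$ and $b_{jj}\not\equiv0$. Finally, the vanishing of $b_{jk}$ is unaffected by an affine change of variable, so the conclusion also holds with end points fixed at 0 or 1.

As an example take $f(x)=x^n$, $n\ge3$, for which $m=n-1$. The polynomial interpolating the signs is, up to sign, the shifted Chebyshev polynomial, which is stationary at the interior points. Hence $M_j=0$, and $b_{jk}\neq0$ for all $j\ne k$.

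To vary the curvatures, for general $\phi$, choose polynomials $\psi_j$ that vanish with their first derivatives at all the $x_i^*$ and satisfy $\psi_j''(x_k^*)=\delta_{jk}$ for $j,k\le m$. For small $\alpha$ the function

$$f_\alpha=f+\sum_{j=1}^m\alpha_j\psi_j \tag{9}$$

has the same $h^*,\lambda^*,x^*$ and $b_{jk}$ as $f$. In place of $\alpha$ and $x$ we shall use the variables

$$\gamma_j=\frac1{\kappa_j+\alpha_j},\qquad y_j=\frac{x_j-x_j^*}{2\gamma_j}, \tag{10}$$

and $\gamma^*$ denotes the value of $\gamma$ at $\alpha=0$.

## 5. Three lemmas

**Lemma 1**

A step of either kind, applied to $f_\alpha$, replaces $y_j$, $j\in J$, by

$$\sum_{k\in K}b_{jk}\gamma_ky_k^2+H(y,\gamma). \tag{11}$$

Here $H$ is holomorphic near $(0,\gamma^*)$, involves only those $y_k$ with $k\in K$, and has only terms of degree at least three in $y$.

*Proof.* Since $e(x_k,\lambda^*)=s_kh^*+2\gamma_ky_k^2+O(|y|^3)$, the implicit function theorem applied to (1) gives

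$$\eta-h^*=2\sum_k\sigma_k\gamma_ky_k^2+O(|y|^3),\qquad \mu_l-\lambda_l^*=2\sum_kE_{lk}\gamma_ky_k^2+O(|y|^3). \tag{12}$$

The zero of $e'(\cdot,\mu)$ near $x_j^*$ has $y$-coordinate

$$\tfrac12\sum_l\frac{\partial\phi'}{\partial\lambda_l}(x_j^*,\lambda^*)(\mu_l-\lambda_l^*)+O(|\mu-\lambda^*|^2).$$

This proves (11) for an extremum step. A maximizing step solves $y_j=\sum_{k\le m}b_{jk}\gamma_ky_k^2+O(|y|^3)$ for $y_j$. The solution is holomorphic and of second order in the other $y_k$, so the term in $y_j^2$ may be absorbed in $H$. ∎

**Lemma 2**

Let $F$ be holomorphic in the unit polydisc of $\mathbb C^\nu$, with $|F|\le1$. Suppose that it has a Taylor coefficient of total degree at most $N$ and modulus at least $\exp(-N)$. Then, for $\theta\ge0$,

$$|F|\ge\exp\{-(4\theta+20)^\nu N\} \tag{13}$$

on the real cube $[-\frac1{20},\frac1{20}]^\nu$, outside a set of measure at most $\nu\exp(-\theta)$.

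*Proof.* We use Cartan's estimate in the following form (Levin, 1964, Chapter I, Theorem 11). Let $\Phi$ be holomorphic in $|z|\le2\mathrm ea$, with $\Phi(0)=1$ and $|\Phi|\le M$, and let $0<\delta\le1$. Then in $|z|\le a$, outside discs whose radii sum to at most $4\delta a$,

$$\log|\Phi|\ge-\{2+\log(3\mathrm e/2\delta)\}\log M .$$

If $\nu=1$, Cauchy's inequality provides $z_0$ with $|z_0|=\frac1{20}$ and $|F(z_0)|\ge\exp(-4N)$. We obtain (13) by taking $\Phi(z)=F(z_0+z)/F(z_0)$, $a=\frac1{10}$ and $\delta=\exp(-\theta)$.

If $\nu>1$, expand $F$ in powers of its last variable. One coefficient, of index at most $N$, satisfies the hypotheses in $\nu-1$ variables. Wherever it satisfies the conclusion, apply the case of one variable with $N$ replaced by $(4\theta+20)^{\nu-1}N$. Fubini's theorem completes the induction. ∎

**Lemma 3**

Let $G(a,b)$ be one of the functions $2\min(a,b)$, $2b$ and $a+2b$, and let $\xi>1$ satisfy $\xi^m=G(1,\xi)$. Start with $m$ positive numbers, each at most one. A move replaces one of them, $a$, by at most $G(a,b)$, where $b$ is the least of the others, and it does not increase the others. Then after any $t$ moves the least number is at most $\xi^t$.

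*Proof.* Since $G$ is non-decreasing, we may suppose that the numbers start at one, and that a move replaces $a$ by $\max\{a,G(a,b)\}$ and leaves the rest unchanged. Continue the moves cyclically after the $t$th, so that all the numbers tend to infinity.

Form a list with one entry for each initial number and one for the result of each move. Arrange it as $v_0\le v_1\le\cdots$, breaking ties by time of creation. An entry then precedes its successor, by which we mean the entry that replaces it.

Fix $i$ and call the first $i+2$ entries *low*. Let $a$ be any low entry other than the last of them to be replaced. Just after $a$ is replaced, some low entry is either present or still to be created. Predecessors of low entries are low, so in both cases a low entry is present.

If this is the successor of $a$, then that successor is at most $v_{i+1}$. Otherwise another low entry was present during the move. Since $G(b,a)\le G(a,b)$ whenever $a\le b$, the successor is then at most $\max\{v_{i+1},G(v_i,v_{i+1})\}$. Counting these $i+1$ successors and the $m$ initial entries, we find that

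$$v_{i+m}\le\max\{v_{i+1},G(v_i,v_{i+1})\}. \tag{14}$$

Hence $v_i\le\xi^i$ by induction. After $t$ moves one of $v_0,\dots,v_t$ has not been replaced, and either it or a predecessor is present. ∎

## 6. The theorems

**Theorem 1**

For a regular problem there is a neighbourhood $\Omega$ of $(x^*,0)$ in the space of pairs $(x(0),\alpha)$ with the following properties, the steps being applied to $f_\alpha$.

(a) For every pair in $\Omega$ and every schedule,

$$|x(t)-x^*|\le\exp\{-d(t)\}. \tag{15}$$

(b) Suppose that all the $b_{jk}$ are non-zero. Then for almost every pair in $\Omega$ there is a constant $C$ such that, simultaneously for all schedules and all $t\ge1$,

$$|x(t)-x^*|\ge\exp\{-Ct^{2m}d(t)\}. \tag{16}$$

If only maximizing steps are allowed, it suffices that $b_{jk}\ne0$ for $j\ne k$.

*Proof.* Let $P$ be the complex polydisc in which $A|y|<\exp(-1)$ and $|\gamma-\gamma^*|$ is small. By Lemma 1 we can take $A\ge\max(1,2|\gamma|)$ so large that (11) has modulus at most $A\max_{k\in K}|y_k|^2$ in $P$. Induction using (4) gives

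$$A|y_j(t)|\le\exp\{-d_j(t)\}.$$

This proves (15). It also shows that $y_j(t)$ is a holomorphic function of the initial data in $P$, bounded by one.

For (b), let $\beta$ be the least of 1 and the relevant $|b_{jk}|$. Order the monomials in $\gamma$ and the initial $y$ lexicographically. We claim that the expansion of $y_j(t)$ in the initial $y$ begins with a polynomial $Q_j(y,\gamma)$, homogeneous of degree $d_j$ in $y$ and of degree $d_j-1$ in $\gamma$, whose leading coefficient has modulus at least $\beta^{d_j-1}$.

This is true at $t=0$. In a step let $d=\min_{k\in K}d_k$. By (11), the new $y_j$ has no terms of degree less than $2d$ in $y$, and those of degree $2d$ are

$$\sum_{k\in K,\ d_k=d}b_{jk}\gamma_kQ_k^2. \tag{17}$$

The leading monomial of the $k$th summand has an odd exponent of $\gamma_k$ and even exponents of all the other $\gamma_i$. These monomials are therefore distinct, and the greatest cannot be cancelled. Its coefficient has modulus at least $\beta^{2d-1}$, which proves the claim.

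Because $Q_j$ is homogeneous in $\gamma$, this coefficient is unchanged when $Q_j$ is expanded in powers of $\gamma-\gamma^*$. Scale $P$ to the unit polydisc. Then Lemma 2 applies to $y_j(t)$ with $\nu=2m$ and $N=Cd_j(t)$, where $C$ does not depend on $t$ or on the schedule. Let $\Omega$ correspond to the real cube of that lemma.

There are fewer than $4^m$ possible steps. Taking $\theta=2mt$, the exceptional sets for all $j$ and all schedules of length $t$ have total measure at most $2m^2\,4^{mt}\exp(-2mt)$, which is summable. By the Borel–Cantelli lemma, almost every pair satisfies (16) for all schedules and all large $t$. The finitely many remaining functions $y_j(t)$ are non-zero almost everywhere, and are covered by increasing $C$. ∎

**Theorem 2**

(a) Suppose that the problem is regular and that $b_{12},\dots,b_{m-1,m},b_{m1}$ are non-zero. Then, for $f$ itself and almost every starting reference near $x^*$, maximizing steps in the cyclic order $1,2,\dots,m,1,\dots$ converge with order exactly $2^{1/(m-1)}$ per step.

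(b) Under the hypotheses of Theorem 1(b), the following hold for almost every pair in $\Omega$. Every schedule that moves one point per step has order at most $2^{1/(m-1)}$. Every schedule of one-point extremum steps has order at most $2^{1/m}$, and the cyclic one attains this value.

*Proof.* For (a), fix $\gamma=\gamma^*$. Let $Y_0,\dots,Y_{m-2}$ be the initial values of $y_2,\dots,y_m$, and let $Y_{m-2+t}$ be the value produced by step $t$. For $i\ge m-1$, Lemma 1 expresses $Y_i$ as a combination of the squares of $Y_{i-m+1},\dots,Y_{i-1}$, plus terms of higher degree in these quantities. The coefficient of $Y_{i-m+1}^2$ is one of the non-zero numbers $b_{j,j+1}\gamma_{j+1}^*$, the subscripts being taken modulo $m$.

Give each initial variable $Y_i$ the weight $2^{i/(m-1)}$. By induction, every $Y_i$ has a unique monomial of least weight, this weight is $2^{i/(m-1)}$, and for $i\ge m-1$ the monomial comes from $Y_{i-m+1}^2$. Its degree is $d=2^{\lfloor i/(m-1)\rfloor}$, and its coefficient has modulus at least $c^{d-1}$.

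After $t\ge1$ steps the reference consists of $Y_{t-1},\dots,Y_{t+m-2}$, and (4) gives

$$d(t)=2^{\lfloor(t-1)/(m-1)\rfloor}. \tag{18}$$

Apply Lemma 2 to $Y_{t-1}$, with $N=Cd(t)$ and $\theta=t$. As before, (16) follows for almost every start. Together with (15) and (18), this proves (a).

For (b), Lemma 3 with $G=2b$ gives $d(t)\le2^{t/(m-1)}$ for every one-point schedule. With $G=2\min(a,b)$ it gives $d(t)\le2^{t/m}$ for one-point extremum steps, while the cyclic schedule of such steps has $d(t)=2^{\lfloor t/m\rfloor}$. The assertions follow from Theorem 1. ∎

**Theorem 3**

Let $f_0$ give a regular problem, and let $R$ be sufficiently small. There is a one-point algorithm such that

$$|\lambda(2m+t)-\lambda^*(f)|\le C\exp(-\rho^t)\qquad\text{for all }f\in\mathcal F,\ t\ge0. \tag{19}$$

*Proof.* Write $x^0=x^*(f_0)$ and $U_j=[x_j^0-\ell,x_j^0+\ell]$, where $\ell$ is small, and take $R\le\ell^2$. Asterisks refer to the solution for $f$. The constants in the estimates below do not depend on $\ell$.

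We use the following consequence of the contraction principle. Suppose that the Jacobian of $\Phi$ stays sufficiently near a fixed non-singular matrix throughout a cube of half-side $\ell$. Then

$$|\Phi(v)-\Phi(w)|\ge c|v-w| \tag{20}$$

in the cube, and $\Phi$ has a zero there if its value at the centre has norm at most $c\ell$. Our cubes are centred at the solution for $f_0$. The statement applies to each system below, because the functions used differ from $f_0$ by $O(\ell^2)$ at the end points and, with two derivatives, on the $U_j$.

*The algorithm.* Begin by evaluating $f$ and $f'$ at two distinct points very near each $x_j^0$. At any later time, let $P_j$ be the Hermite polynomial that matches $f$ and $f'$ at all the points so far reported in $U_j$. Solve (2) with $P_j$ in place of $f$ on each $U_j$, and call the solution $(\tilde h,\tilde\lambda,\tilde x)$. The current estimate is $\tilde\lambda$.

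The indices $j$ are then taken cyclically.

- If $m\ge3$, make a maximizing step at $j$ from the reference $\tilde x$, using the true $f$ on $U_j$ and the predicted values $P_k(\tilde x_k)$ at the other interior points.
- If $m=2$, solve (2) using the true $f$ on $U_j$ and $P_k$ on the other interval.

In each case the equations have a unique solution in the cube. Apart from stored data, they involve $f$ only through its value and slope at the new point $z\in U_j$. Hence (6) holds.

The stored data show in advance whether $z$ would repeat an earlier point. If it would, we evaluate $f$ and $f'$ instead at a new point of $U_j$, as near to that point as we please.

*The interpolation error.* Suppose that $U_j$ contains $\nu\ge2$ reported points, and let $p(x)$ be the monic polynomial with these zeros. Hermite's contour integral, taken on a fixed circle about $x_j^0$, gives

$$g_j=P_j-f=p^2Q,\qquad |Q|,|Q'|,|Q''|\le C^\nu\ \text{ on }U_j .$$

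In particular $g_j$ and its first two derivatives are $O(\ell^2)$, uniformly in $\nu$, as was required above. For a large constant $A$ define

$$\delta_j=|g_j(x_j^*)|+g_j'(x_j^*)^2,\qquad \Pi_j=A^{2\nu}p(x_j^*)^2 .$$

Then

$$\delta_j\le C^\nu p(x_j^*)^2\le CA^{-4}\Pi_j. \tag{21}$$

*The error of the estimate.* Put $\Delta=|(\tilde h-h^*,\tilde\lambda-\lambda^*)|$. The function $P_k-\phi(\cdot,\tilde\lambda)$ is stationary at $\tilde x_k$, and its second derivative is near $\kappa_k$. Hence

$$|\tilde x_k-x_k^*|\le C\{\Delta+|g_k'(x_k^*)|\}. \tag{22}$$

Expanding the same function about $\tilde x_k$ gives $e(x_k^*,\tilde\lambda)-s_k\tilde h=O(\delta_k+\Delta^2)$. At an extremal end point this residual is zero. Apply (20) to equations (1) on the reference $x^*$. Since $\Delta\le2\ell$, the term $\Delta^2$ can be absorbed, and

$$\Delta\le C\max_k\delta_k. \tag{23}$$

*The error of the new point.* If $m=2$, the argument for (22) and (23) applies with $g_j=0$, and gives

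$$|z-x_j^*|\le C\delta_k,\qquad k\ne j. \tag{24}$$

If $m\ge3$, substitute $(h^*,\lambda^*,x_j^*)$ in the equations of the maximizing step. The only residuals that can be non-zero are those of the interior points $k\neq j$, and by (22) they are

$$P_k(\tilde x_k)-\phi(\tilde x_k,\lambda^*)-s_kh^*=O(\delta_k+\Delta^2).$$

Therefore (20) and (23) give

$$|z-x_j^*|\le C\Big(\max_{k\ne j}\delta_k+\delta_j^2\Big). \tag{25}$$

*The induction.* After $2m+t$ searches, list the $\Pi_k$ in cyclic order, beginning with the index $j$ that is to be treated next. We claim that they are at most

$$\exp(-\rho^t),\ \exp(-\rho^{t+1}),\ \dots,\ \exp(-\rho^{t+m-1}).$$

Once $A$ is fixed, this holds at $t=0$ if the starting points are near enough to $x^0$ and $R$ is small enough.

Suppose that it holds at $t$. We have $\rho<2$ when $m\ge3$, so (21), (24) and (25) give

$$A|z-x_j^*|\le CA^{-3}\exp(-\rho^{t+1})\le\tfrac12\exp(-\rho^{t+1})$$

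for large $A$. If a repeated point must be avoided, we displace it by at most $\exp(-\rho^{t+1})/2A$. The new $\Pi_j$ is then at most $\exp(-\rho^t-2\rho^{t+1})$, which equals $\exp(-\rho^{t+m})$ by (3). This proves the claim, and (19) follows from (21) and (23). ∎

**Theorem 4**

Let $f_0$ give a regular problem. Suppose either that $b_{jk}\ne0$ for all $j\ne k$, or that the approximating functions are the polynomials of degree at most $n-1$, where $n\ge3$. For each sufficiently small $R$ there is a constant $C$ with the following property. For every one-point algorithm there is an $f\in\mathcal F$, with $f-f_0$ entire, such that

$$|\lambda(t)-\lambda^*(f)|\ge\exp(-C\rho^t)\qquad\text{for all }t\ge0. \tag{26}$$

*Proof.* By adding a small Hermite polynomial to $f_0$ we can move the interior extremal points to any nearby positions, keeping $h^*$ and $\lambda^*$. Section 4 therefore reduces the polynomial case to the case $b_{jk}\ne0$, $j\ne k$.

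Write $x^0=x^*(f_0)$. We shall choose small constants $\ell$, $\theta$ and $c_1$, in that order. We may decrease $R$ so that, throughout $\mathcal F$, we have $|x^*(f)-x^0|\le\ell$ and the quantities $E,\kappa_j,b_{jk}$ are close to their values for $f_0$.

Let $L_k$ be the Lagrange polynomials of $x_1^0,\dots,x_m^0$, multiplied by a positive constant so that $\|L_k\|\le\frac1{18}$. Then, with constants independent of $\ell$,

$$L_k(x_k^*(f))\ge c,\qquad |L_k(x_i^*(f))|\le C\ell\quad(i\ne k,\ i\le m). \tag{27}$$

If $g$ vanishes at 0 and 1, differentiating (2) along $f+\tau g$ gives

$$\frac{d\lambda_l^*}{d\tau}=\sum_{i\le m}E_{li}\,g(x_i^*),\qquad \kappa_j\frac{dx_j^*}{d\tau}=\sum_{i\le m}b_{ji}\,g(x_i^*)-g'(x_j^*), \tag{28}$$

where all the quantities belong to $f+\tau g$.

*The sets of possible functions.* After $t$ searches we shall have a convex set

$$B=\{f+\omega q:\ \|q\|\le r\}\subset\mathcal F,\qquad \omega(x)=\prod_{i=1}^N(x-z_i)^2,\qquad N=t+2,$$

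where $q$ is real on $S$, and the $z_i$ are 0, 1 and the points reported for $f$. By (6), all members of $B$ produce the same $t$ reports. Put

$$V_j=\omega(x_j^*(f)),\qquad V=\max_jV_j,\qquad W_j=\max_{k\ne j}V_k .$$

We shall maintain $V_j>0$ and

$$rN^2\le\theta,\qquad rNW_j\le\theta\,|x_j^*(f)-z_i|\quad\text{for all }i,j. \tag{29}$$

At $t=0$ we take $f=f_0$ and a small $r$.

We first show that (29) implies, for all $\tilde f\in B$ and all $j$,

$$\sum_i\Big|\log\frac{|x_j^*(\tilde f)-z_i|}{|x_j^*(f)-z_i|}\Big|\le\tfrac12\log2. \tag{30}$$

Follow the segment from $f$ to $\tilde f=f+\omega q$ for as long as these inequalities hold, and put $T=\sum_i|x_j^*-z_i|^{-1}\ge1$. On $S$ we have $|q|,|q'|\le r$. By (28), the left side of (30) grows at a rate at most

$$T\,|dx_j^*/d\tau|\le Cr\{TW_j+\omega(x_j^*)T^2\}.$$

Now $rTW_j\le2\theta$ by (29) and (30). Also $\omega(x_j^*)T^2\le N^2$, because every distance in $S$ is at most one. The rate is therefore at most $C\theta$, and (30) follows if $\theta$ is small. Thus, throughout $B$, each distance $|x_j^*-z_i|$ and each value $\omega(x_j^*)$ is within a factor two of its value for $f$.

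*Moving the solution away from the estimate.* Choose $k$ with $V_k=V$, and put $g=r\omega L_k$. Since $b_{jk}\ne0$ for $j\neq k$, there is an $l\ge1$ for which $E_{lk}\ne0$ at $f_0$. If $\ell$ is small, (27) and (30) show that the term $i=k$ dominates the first sum in (28). Hence $\lambda^*(f)$ and $\lambda^*(f+g)$ differ by at least $crV$. One of the two functions, which we call $\hat f$, satisfies

$$|\lambda(t)-\lambda^*(\hat f)|\ge crV. \tag{31}$$

On the subset $\hat B=\{\hat f+\omega q:\|q\|\le\theta r\}$ of $B$, the vector $\lambda^*$ varies by at most $C\theta rV$, again by (28). For small $\theta$, inequality (31) therefore holds throughout $\hat B$, with $c$ halved.

*Moving the solution away from the next reported point.* Let $z$ be the result of the next search for $\hat f$. If $z$ is more than $2\ell$ from every $x_j^0$, put $f^+=\hat f$. Otherwise $z$ is within $2\ell$ of just one $x_j^0$. Choose $k\ne j$ with $V_k=W_j$, and put

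$$g=\theta r\,\omega(x)(x-z)^2L_k(x),\qquad u(\tau)=x_j^*(\hat f+\tau g)-z,\qquad 0\le\tau\le1 .$$

By (6), the report is the same for every $\tau$. The second formula of (28) becomes

$$\kappa_j\frac{du}{d\tau}=\sum_{i\ne j}b_{ji}\,g(x_i^*)+\{b_{jj}\,g(x_j^*)-g'(x_j^*)\}. \tag{32}$$

By (27) and (30), the term $i=k$ dominates the sum, which therefore has constant sign and modulus at least $c\theta rW_j$. The expression in braces has modulus at most $C|u|$, since $|\omega|\le1$ and $|\omega'|\le2N$ on $S$, and $rN\le1$. Integration gives

$$|u(1)-u(0)|\ge c\theta rW_j-C\max|u|,$$

and hence $\max|u|\ge c\theta rW_j$. Let $f^+=\hat f+\tau g$, where $\tau$ attains this maximum.

Any $x_i^*(f^+)$ for which $|z-x_i^0|>2\ell$ is at least $\ell$ from $z$. In all cases, therefore, with $c$ now depending on $\ell$,

$$|x_i^*(f^+)-z|\ge c\theta rW_i,\qquad i=1,\dots,m. \tag{33}$$

Define the next set $B^+$ by $f^+$, $\omega^+=\omega\,(x-z)^2$ and $r^+=c_1r/(N+1)$. Since $\|(x-z)^2\|\le9$, we have $B^+\subset\hat B$ for small $c_1$. Moreover $V_i^+>0$ and $W_i^+\le2W_i$. Conditions (29) persist for small $c_1$, by (30) for the old points and by (33) for the new one.

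*The limit.* Let $r_t$ be the radius after $t$ searches. Then $r_t=2r_0c_1^t/(t+2)!$, so that $\log(1/r_t)\le C(t+1)^2$. The difference $f^+-f$ is $\omega$ times a polynomial of degree at most $m+1$ and norm at most $r_t$. Because of the factorial, the sum of these differences converges uniformly on every disc.

The limit function therefore differs from $f_0$ by an entire function. It belongs to every one of the closed nested sets $B$, so it produces all the reports and satisfies (31), with $c$ halved, at every $t$. It remains to prove that

$$\min_ja_j(t)\le C\rho^t,\qquad\text{where }a_j(t)=\log(1/V_j)>0\text{ after }t\text{ searches}. \tag{34}$$

By (30) and (33), at each step there is an index $j$ such that

$$\begin{aligned}a_j(t+1)&\le a_j(t)+2\min_{k\ne j}a_k(t)+C(t+1)^2,\\ a_i(t+1)&\le a_i(t)+C\qquad(i\ne j),\end{aligned} \tag{35}$$

and no $a_i$ decreases by more than $\log2$.

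Fix $t$, and let $t_0\le t$ be the last time at which $a_k(t_0)\le(t_0+1)^4$ for some $k$. If $t_0=t$, then (34) is immediate. Otherwise note that this $a_k$ is at most $C(t_0+1)^4$ at all earlier times. By (35) all the $a_i$ are then at most $C(t_0+1)^5$ at time $t_0$, and hence also at time $t_0+1$.

At each later time $t'<t$, the additive terms in (35) can be replaced by a factor $1+C(t'+1)^{-2}$. The product of these factors is bounded. Dividing them out and applying Lemma 3 with $G=a+2b$, we obtain

$$\min_ja_j(t)\le C(t_0+1)^5\rho^{\,t-t_0-1}\le C\rho^t .$$

If there is no such $t_0$, the same argument applies from time zero. This proves (34), and (26) follows from (31). None of the constants depends on the algorithm. ∎

## 7. Discussion of the theorems

Under the stated hypotheses, the best orders per sweep of $m$ one-point steps are as follows.

| Method | Order per sweep | $m=2$ | $m=3$ | $m=4$ | $m=10$ |
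|---|---|---|---|---|---|
| Extremum steps | $2$ | 2 | 2 | 2 | 2 |
| Maximizing steps | $2^{m/(m-1)}$ | 4 | 2.83 | 2.52 | 2.16 |
| Any searches, with memory | $2\rho+1$ | 5.83 | 4.24 | 3.79 | 3.25 |

The closest earlier results are guarantees of quadratic convergence. They are due to Veidinger (1960) for the multiple exchange, to Curtis and Powell (1966) for maximizing steps, and to Powell (1981, Chapter 9) for the classical one-point exchange. Expansion (12) is the content of Theorems 2 to 4 of Curtis and Powell. We know of no earlier lower bound covering arbitrary schedules of exchanges, or arbitrary one-point searches.

Theorem 1 reduces the rate of any schedule to the integer recurrence (4), since almost everywhere

$$\log\log\frac1{|x(t)-x^*|}=\log d(t)+O(\log t).$$

One null set serves for all schedules, so even a rule that chooses its steps with knowledge of the solution is covered. The theorem shows that the multiple exchange has order exactly two. By (12), $h^*-\eta$ converges with the same order as the reference. So does $\mu-\lambda^*$ when all the $b_{jk}$ are non-zero, because one further multiple exchange doubles $d(t)$ and leaves an error $O(|\mu-\lambda^*|)$.

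The link between orders of vanishing and the speed of typical orbits is familiar in complex dynamics (Favre and Jonsson, 2007). The parity argument after (17) is the usual proof that a generic diagonal quadratic form is anisotropic.

Theorem 2 shows that the simplest procedure is faster than quadratic and cannot generically be improved by reordering. The gain arises because a maximizing step does not depend on the old position of the point being moved. A similar gain from using new values at once is known in the simultaneous calculation of polynomial roots (Alefeld and Herzberger, 1974).

The ordering can, however, do harm. Suppose that maximizing steps are chosen independently and uniformly at random. After each doubling of $d(t)$, exactly $m-1$ specified points must be moved before the next. The mean waiting time is $mH$, where $H=1+\frac12+\dots+\frac1{m-1}$. By Theorem 1 and the strong law of large numbers, the order per sweep is almost surely $2^{1/H}$, which is less than two for $m\ge3$.

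Theorems 3 and 4 show that the least number of searches that guarantees accuracy $\varepsilon$ throughout $\mathcal F$ is

$$\frac{\log\log(1/\varepsilon)}{\log\rho}+O(1).$$

For $m\ge3$ the optimum is attained by the step of Curtis and Powell itself, supplied with predicted values at the other points and safeguarded against repetition. No other condition on $f$ and $f'$ can give a higher order. For three interior points the optimal order per step is the golden ratio.

Interpolation at old iterates is a classical device in root-finding (Traub, 1964). Perturbation by polynomials that vanish at all the earlier points is the method of Brent, Winograd and Wolfe (1973), who found the maximal order with memory for a single equation. Their points are prescribed by the algorithm, whereas ours may be defined implicitly by the unknown function. A single search can then solve a scalar equation exactly, and the obstruction in Theorem 4 comes instead from the coupling (32) between different extremal points.

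All the results are local and assume exact arithmetic. They count exchanges or searches, and not the function evaluations used within a search. Theorem 4 is proved only for deterministic algorithms. We have not determined the orders that can occur for the exceptional curvatures excluded from Theorem 1.
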